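# Phase Diffusion in the Splay State of Pulse Coupled Oscillators: An $n^{-1/2}$ Law for Smooth Dead Zones and Weak Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante and Wang gave a class of phase response functions that drive $n$ all-to-all pulse coupled oscillators to the splay state. We ask how well the resulting schedule keeps time when each cycle of each oscillator carries independent, bounded, centered jitter of variance $\sigma^2$. We treat the response functions of their class that leave the dead zone smoothly, like a power $p>1$. We prove that the long-run variance per cycle of the firing times, divided by $\sigma^2$, converges as $\sigma\to0$ to a number $D_n$ that depends only on $n$ and $p$. We then prove that $D_n$ lies between two positive multiples of $n^{-1/2}$. Thus the averaging law $1/n$ fails, although the network is fully symmetric and the noise is arbitrarily weak. We also obtain the leading order of the period shift and of the long-run mean of the Lyapunov function.

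## I. Introduction

Pulse coupled oscillators (PCOs) can build a round-robin schedule without a coordinator [1]–[3]. In the design of Ferrante and Wang [1], an oscillator ignores pulses during all but the last $n$-th of its cycle, and a pulse heard in that last part delays it. They prove that the set $\mathcal A$ of evenly spaced phases is almost globally asymptotically stable. They also show that solutions under small frequency perturbations stay close to nominal ones on bounded time intervals. The effect of noise on the convergence time of such schemes is modeled in [4].

These results leave out the long-run motion *along* $\mathcal A$. Nothing opposes a common shift of all phases, so under persistent jitter the whole schedule wanders. The rate of this wandering determines how long a node can stop listening and still find its slot.

The expected answer is that $n$ locked oscillators average their errors. Linearization at a locked state gives a variance rate $\sigma^2\sum_j\pi_j^2$, where $\pi$ is the normalized left null vector of the Jacobian [5]. This equals $\sigma^2/n$ when all oscillators play the same role. The slower decay found in [5], [6] comes from topology or disorder that singles out some of them. The network of [1] singles out none. However, its splay state sits exactly on the edge of the dead zone, where linearization gives no information.

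### Contribution

Suppose that the delay grows like $\kappa r^p$ at depth $r$ beyond the dead zone, with $p>1$ (Assumption 2), and that the network starts in $\mathcal A$. Theorems 1 and 2 show that, as $\sigma\to0$ with $n$ fixed, the variance of the firing times grows at the rate

$$
D(\sigma)=(D_n+o(1))\,\sigma^2\quad\text{per cycle},\qquad \frac{1}{C\sqrt n}\le D_n\le\frac{C}{\sqrt n},
$$

where $C$ depends only on $p$. In this limit, dividing the timing error by $G$ takes of order $G^4$ oscillators instead of $G^2$, whatever the gain $\kappa$. Theorem 1 also shows that centered jitter slows the network down, by an amount of order $\sigma^{2p/(p+1)}\gg\sigma^2$.

The exponent $-1/2$ is that of the Kardar–Parisi–Zhang (KPZ) class on a ring. It is known for the totally asymmetric exclusion process [7] and for the KPZ equation [8], in both cases through an exact formula for the diffusion constant. KPZ scaling has also been observed in oscillator lattices [9].

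The closest rigorous work without exact solvability is by Landon, Noack and Sosoe [10]. They prove variance bounds of order $N^{2/3}$ for open chains of $N$ diffusions with exponentially growing forces. Related bounds for lattice growth models appear in [11]. These results do not give the long-time variance on a ring, where each disturbance returns infinitely often. To our knowledge, Theorem 2 is the first proof of the sharp order $n^{-1/2}$ for a ring model in which no exact formula is available.

Two known ideas enter the proof. One is localization by comparison with stationary solutions of nearby slope, as in [12]. The other is the comparison of two parallel, independent strips, as in [13]. We combine them in an induction over time scales on the ring itself.

Sections I-A and I-B collect tools. Section II states the problem, Section III solves it, and Section IV works out an example.

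**Notation.** We write $s_+=\max(s,0)$. For $z\in\mathbb R^n$, $\bar z$ is the mean of the entries, $|z|$ is the Euclidean norm, and $\operatorname{osc}z=\max z-\min z$. We set $(\nabla z)_j=z_{j-1}-z_j$, with indices modulo $n$. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm and $\operatorname{sd}$ is the standard deviation. Positive constants $C,c_0$ may change from line to line. They depend only on $p$, except in Section III-A, and $C_k$ may also depend on $k$.

### A. Preliminaries

A map of $\mathbb R^n$ is *topical* if it preserves the componentwise order and commutes with adding a constant to all entries. Limit theorems for random topical maps are given in [14]. We need the following quantitative statement.

**Lemma 1.** *Let $\Phi_1,\Phi_2,\dots$ be i.i.d. topical maps with $\Phi_1(0)\in L^2$, and let $z(m)=\Phi_m\circ\dots\circ\Phi_1(0)$. If $\|\operatorname{osc}z(m)\|_2\le b$ for all $m$, then there are $\lambda\in\mathbb R$ and $D\ge0$ such that, for all $m$,*

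$$
|\mathbb E\bar z(m)-\lambda m|\le b,\qquad |\operatorname{sd}\bar z(m)-\sqrt{Dm}|\le3b .
$$

*Proof.* Let $z'(k)=\Phi_{m+k}\circ\dots\circ\Phi_{m+1}(0)$. This is a copy of $z(k)$ independent of $z(m)$, and

$$
|\bar z(m+k)-\bar z(m)-\bar z'(k)|\le\operatorname{osc}z(m).
$$

Hence the means are additive up to $b$, which gives the first claim.

With $s(m)=\operatorname{sd}\bar z(m)$ we also get $|s(m+k)-(s(m)^2+s(k)^2)^{1/2}|\le b$. Take $k=m$ and sum a geometric series. This shows that $s(2^im)/\sqrt{2^im}$ converges as $i\to\infty$, to a limit within $3b/\sqrt m$ of $s(m)/\sqrt m$.

Let $\sqrt D$ be the limit for $m=1$, and put $g(m)=|s(m)-\sqrt{Dm}|$. Then $g(2^i)\le3b$ and $g(m+k)\le g(m)+g(k)+b$. Binary expansion gives $g(m)=O(\log m)$, so the limit is $\sqrt D$ for every $m$. ∎

### B. A ring of diffusions

Fix $p>1$ and put $f(s)=s_+^p$ and $F(s)=s_+^{p+1}/(p+1)$. A *noise* is a family $W_1,\dots,W_n$ of independent standard Brownian motions, extended $n$-periodically. Consider

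$$
dy_j=f(e_j)\,dt+dW_j,\qquad e_j=y_{j-1}-y_j,\qquad j\in\mathbb Z. \tag{1}
$$

We only use solutions with $y_{j+n}=y_j-n\rho$ for some $\rho$, called the *tilt*. For these, $y-W$ solves a cooperative ordinary differential equation in $\mathbb R^n$. There is no explosion, because $y-W$ is nondecreasing and $e_j\le\rho+W_{j-1}-W_j$ at any index that maximizes $y_j+\rho j-W_j$.

The solution map $S_t$ for tilt $0$ is topical. Its components are convex, since a convex combination of solutions is a supersolution.

Let $H=\sum_{j=1}^nF(e_j)$. The drift in (1) equals $-\frac12\partial_jH+A_j$, where $A_j=\frac12(f(e_j)+f(e_{j+1}))$. Both $\sum_j\partial_jA_j$ and $\sum_jA_j\partial_jH$ telescope to zero. Therefore the probability measure

$$
\mu_\rho\ \propto\ \exp(-H)\quad\text{on }\{e_1+\dots+e_n=n\rho\}
$$

is invariant for $e$, and the time-reversed drift is $-\frac12\partial_jH-A_j=-f(e_{j+1})$.

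A solution is *stationary* if $y_0(0)=0$ and $e(0)$ has law $\mu_\rho$, independently of the noise. For such a solution, the form of the reversed drift shows that, up to an additive constant,

$$
\big(-y_{-j}(T-t)\big)_{j,\ t\le T}\quad\text{has the law of}\quad\big(y_j(t)\big)_{j,\ t\le T}. \tag{2}
$$

Its velocity, centered field and largest increment are

$$
v_n(\rho)=\mathbb Ef(e_1),\qquad X(j,t)=y_j(t)+\rho j-v_n(\rho)t,\qquad \Gamma=\sup_{t\le n^{3/2}}\max_j|e_j(t)| .
$$

The field $X$ has mean zero, is periodic in $j$, and has stationary increments in $(j,t)$.

For $\theta>0$, let $\nu_\theta$ have density proportional to $\exp(\theta s-F(s))$. Its mean is a smooth increasing bijection from $(0,\infty)$ onto $\mathbb R$. We denote the inverse by $\theta(\rho)$.

**Lemma 2.** *The following hold for every $k\geq1$, uniformly in $n\ge2$ and $|\rho|\le1$.*

*(a) $v_n(\rho)=\theta(\rho)+O(1/n)$, and $\theta''(\rho)>0$.*

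*(b) $\|\max_{|j|\le w}|X(j,0)|\|_k\le C_k\sqrt{\min(w,n)}$ for $w\ge1$.*

*(c) $\|\Gamma\|_k\le C_kn^{1/20}$.*

*Moreover, for $\rho=0$ the process $n^{-1/2}y_{\lfloor nu\rfloor}(0)$, $u\in[0,1]$, converges in law to a nonzero multiple of a Brownian bridge.*

*Proof.* The measure $\mu_\rho$ is the law of $n$ independent samples of $\nu_{\theta(\rho)}$ conditioned to have sum $n\rho$. Let $g_m$ be the density of a sum of $m$ samples. The characteristic function of a centered sample is $\exp(-\varsigma^2\zeta^2/2+O(|\zeta|^3))$ near $0$, where $\varsigma^2$ is the variance. Away from $0$, its modulus is bounded away from $1$ and is $O(1/|\zeta|)$. Fourier inversion gives

$$
\sup g_m\le Cm^{-1/2},\qquad g_n(n\rho)\ge c_0n^{-1/2},\qquad |g_n'(n\rho)|\le Cn^{-3/2}.
$$

In the last bound the leading Gaussian term is odd and integrates to zero. Since $g_1'=(\theta-f)g_1$, we have $\theta(\rho)-v_n(\rho)=g_n'(n\rho)/g_n(n\rho)=O(1/n)$.

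Next let $s\sim\nu_\theta$ and $\gamma=\mathbb E(s-\rho)^3/\varsigma^2$. The polynomial $P(s)=(s-\rho)^2-\gamma(s-\rho)-\varsigma^2$ is orthogonal to affine functions and has two real roots. Let $\ell$ be the affine function equal to $f$ at these roots. By convexity $(f-\ell)P\ge0$, and this product is not identically zero. Integration by parts gives

$$
-\gamma=\mathbb EP'=\mathbb E[(f-\theta)P]=\mathbb E[(f-\ell)P]>0 .
$$

Thus $d^2\rho/d\theta^2=\gamma\varsigma^2<0$, which completes (a).

By the bounds on $g_m$, the law of at most $n/2$ coordinates under $\mu_\rho$ has density at most $C$ with respect to the product law. The maximal moment inequality for independent sums, applied to a bounded number of such blocks, gives (b). The bridge limit follows from the local limit theorem, with tightness from (b).

Finally, (1) and stationarity show that $\sup_{t\le1}|e_j(t)|$ has bounded moments of every order. Since $\Gamma$ is at most a maximum of $O(n^{5/2})$ copies of this variable, (c) follows. ∎

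If $y$ and $y^\pm$ are stationary solutions with tilts $\rho$ and $\rho\pm\delta$ in $[-1,1]$, then (a) gives

$$
\mathbb E[y_j^\pm(t)-y_j(t)]=\mp\delta\,(j-\theta'(\rho)t)+O(t\delta^2+t/n). \tag{3}
$$

For tilt $0$ we have $|y_j(t)-(S_t0)_j|\le\operatorname{osc}y(0)$. So Lemma 1 applies, with $b=C\sqrt n$, to the solution maps over consecutive intervals of any length $T$. Increments of $\bar y$ over bounded times are bounded in $L^2$. We may therefore define

$$
v_n=v_n(0)>0,\qquad D_n=\lim_{t\to\infty}\frac{\operatorname{Var}\bar y(t)}{t},
$$

and we have

$$
\big|\operatorname{sd}\bar y(T)-\sqrt{D_nT}\big|\le C\sqrt n\qquad\text{for all }T>0. \tag{4}
$$

The mean and the variance of $\overline{S_t0}$ grow at the same rates $v_n$ and $D_n$.

## II. Problem statement

### A. System description

There are $n\ge2$ phases $x_j\in[0,2\pi]$, and time is scaled so that the nominal frequency is $1$. When $x_j$ reaches $2\pi$, oscillator $j$ fires and restarts from $0$, and every other phase $x_i$ jumps to $x_i+Q(x_i)$. Simultaneous firings will not occur below. Put $z_*=2\pi(n-1)/n$. Our first assumption collects the hypotheses of [1, Theorem 1].

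**Assumption 1.** $Q$ is continuous, $z\mapsto z+Q(z)$ is injective, $Q=0$ on $[0,z_*]$, and $z_*-z<Q(z)<0$ on $(z_*,2\pi]$.

**Assumption 2.** The function $q(r)=-Q(z_*+r)$ is continuously differentiable near $0$, and $q'(r)\sim\kappa pr^{p-1}$ as $r\downarrow0$, for some $\kappa>0$ and $p>1$.

**Remark 1.** Every continuously differentiable, piecewise polynomial $Q$ that satisfies Assumption 1 also satisfies Assumption 2. Functions with a corner at $z_*$, including the piecewise linear example of [1], are not covered.

The Lyapunov function $V$ of [1] is $z_*$ minus the length of the shortest arc containing all phases. Equivalently, $V$ is the largest gap between neighboring phases minus $2\pi/n$.

### B. Jitter and firing times

Let $\xi_j(m)$, for $1\le j\le n$ and $m\ge0$, be i.i.d. bounded random variables with mean $0$ and variance $1$. The network starts in $\mathcal A$, and each oscillator has nominal frequency until it first fires. We label the oscillators in firing order and let $t_j(0)<t_j(1)<\cdots$ be the firing times of oscillator $j$, with $t_1(0)=0$. Between $t_j(m)$ and $t_j(m+1)$, its flow is

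$$
\dot x_j=1/a_j(m),\qquad a_j(m)=1+\sigma\xi_j(m)/2\pi .
$$

Every sample path is thus a solution of the perturbed hybrid system $\mathcal H_d$ of [1], with $|d|=O(\sigma)$. An isolated oscillator would have cycles of length $2\pi+\sigma\xi_j(m)$.

Define the lateness $\tau_j(m)=t_j(m)-2\pi m-2\pi(j-1)/n$, so that $\tau(0)=0$. Write $r=\nabla\tau(m)$ and $u=\tau(m+1)-\tau(m)$.

As long as consecutive firings are close to $2\pi/n$ apart, only the pulse of its predecessor can find an oscillator outside the dead zone. That pulse arrives at time $z_*+r_j+u_{j-1}\mathbf 1_{j>1}$ after $t_j(m)$. Hence

$$
u_j=\sigma\xi_j+a_j\,q\!\left(\frac{r_j+u_{j-1}\mathbf 1_{j>1}-\frac{n-1}{n}\sigma\xi_j}{a_j}\right),\qquad j=1,\dots,n. \tag{5}
$$

**Problem 1.** For small $\sigma$, determine the period shift and the phase diffusion constant

$$
\lambda(\sigma)=\lim_{m\to\infty}\frac{\mathbb Et_j(m)}{m}-2\pi,\qquad D(\sigma)=\lim_{m\to\infty}\frac{\operatorname{Var}t_j(m)}{m},
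$$

and find how they depend on $n$.

## III. Main Results

### A. The weak jitter limit

In this subsection $n$ is fixed, and constants may depend on $n$, $Q$ and the law of the jitter. The relevant scales are

$$
\varepsilon=(\sigma^2/\kappa)^{1/(p+1)},\qquad h=\kappa\varepsilon^{p-1}=\sigma^2/\varepsilon^2 .
$$

Since $p>1$, both tend to $0$ with $\sigma$, and $\sigma=o(\varepsilon)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For all sufficiently small $\sigma$, (5) holds for every $m$, and $\sup_m\|\,|r(m)|\,\|_{4p}\le C\varepsilon$.*

*Proof.* Consider the sequence defined by (5). For small $|r|+\sigma$, induction on $j$ gives $u_j=O(\sigma+|r|^p)$. The argument of $q$ is therefore $r_j+O(\sigma+|r|^p)$. By Young's inequality, for each $\alpha>0$ there is $C_\alpha$ such that

$$
|u_j-\sigma\xi_j-\kappa f(r_j)|\le\alpha|r|^p+C_\alpha\sigma^p \tag{6}
$$

whenever $|r|+\sigma$ is small enough.

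With $f$ applied entrywise, summation by parts gives

$$
\langle r,\nabla f(r)\rangle=-\sum_j\big[F(r_{j+1})-F(r_j)-f(r_j)(r_{j+1}-r_j)\big].
$$

Each bracket is nonnegative, and it is positive if $r_j>0$ and $r_{j+1}\ne r_j$. Every nonzero vector with zero sum has such an index. By homogeneity, $\langle r,\nabla f(r)\rangle\le-c_0|r|^{p+1}$.

Put $U=|r|^2$, and let $U^+=|r+\nabla u|^2$ be its next value. By (6), there is $r_0>0$ such that, for $|r|\le r_0$ and small $\sigma$,

$$
U^+-U\le2\sigma\langle r,\nabla\xi\rangle-c_0|r|^{p+1}+C\sigma^2 . \tag{7}
$$

Take $r_0$ small and then $\sigma$ small. If $r_0/2\le|r|\le r_0$, then (7) gives $U^+\le U$. If $|r|\le r_0/2$, then $|r+\nabla u|\le r_0$. Thus $|r(m)|\le r_0$ for all $m$. All firing intervals stay within $O(r_0+\sigma)$ of $2\pi/n$, so (5) describes the network for all time.

Fix an integer $k\ge2p$. We have $|U^+-U|\le C(|r|+\sigma)(\sigma+|r|^p)$. Taylor's formula and (7) give

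$$
\mathbb E[(U^+)^k\mid r]\le U^k-c_0|r|^{2k+p-1}+C(|r|+\varepsilon)^{2k-2}(\varepsilon^{p+1}+|r|^{2p}).
$$

Use $|r|^{2p}\le r_0^{p-1}|r|^{p+1}$ with $r_0$ small, followed by the inequalities of Young and Jensen. With $M_m=\mathbb E|r(m)|^{2k}$ we obtain

$$
M_{m+1}\le M_m-c_0M_m^{(2k+p-1)/2k}+C\varepsilon^{2k+p-1}.
$$

So $M_m$ decreases whenever it exceeds a fixed multiple of $\varepsilon^{2k}$, and it never increases by more than $C\varepsilon^{2k}$ in one step. Since $M_0=0$, we get $M_m\le C\varepsilon^{2k}$. ∎

Let $V_m$ be the value of $V$ just before the firing at time $t_n(m)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For small $\sigma$, the limits in Problem 1 exist and do not depend on $j$. Moreover,*

$$
\lim_{\sigma\to0}\frac{D(\sigma)}{\sigma^2}=D_n,\qquad \lim_{\sigma\to0}\frac{\lambda(\sigma)}{\kappa^{1/(p+1)}\sigma^{2p/(p+1)}}=v_n,
$$

*and*

$$
\lim_{\sigma\to0}\ \limsup_{M\to\infty}\ \Big|\frac1{M\varepsilon}\sum_{m<M}\mathbb EV_m-\int\max_j(-e_j)\,d\mu_0\Big|=0 .
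$$

*Proof.* Only values of $q$ near $0$ are used in (5). We may therefore redefine $q$ elsewhere so that it is nondecreasing and $1$-Lipschitz on $\mathbb R$. Then (5) defines i.i.d. topical maps $\tau(m)\mapsto\tau(m+1)$. By Proposition 1, Lemma 1 applies with $b=C\varepsilon$. Hence the limits exist, and

$$
|\mathbb E\bar\tau(m)-\lambda(\sigma)m|+\big|\operatorname{sd}\bar\tau(m)-\sqrt{D(\sigma)m}\big|\le C\varepsilon\qquad\text{for all }m. \tag{8}
$$

Let $y^\sigma(t)=\tau(\lfloor t/h\rfloor)/\varepsilon$. By (6), its steps are $\sqrt h\,\xi+h(f(\nabla y^\sigma)+o(1))$, uniformly for bounded $\nabla y^\sigma$. The drift in (1) is locally Lipschitz and there is no explosion. The diffusion approximation theorem [15, Section 11.2] therefore shows that $y^\sigma$ converges in law to $t\mapsto S_t0$. For fixed $T$, (6) and Proposition 1 bound $\bar y^\sigma(T)$ in $L^4$, so its mean and variance converge as well.

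Take $m=\lfloor T/h\rfloor$ in (8). This gives

$$
\limsup_{\sigma\to0}\left|\frac{\sqrt{D(\sigma)}}{\sigma}-\frac{\operatorname{sd}\overline{S_T0}}{\sqrt T}\right|\le\frac C{\sqrt T},\qquad
\limsup_{\sigma\to0}\left|\frac{\lambda(\sigma)}{\kappa\varepsilon^p}-\frac{\mathbb E\overline{S_T0}}{T}\right|\le\frac CT .
$$

Letting $T\to\infty$ proves the first two limits.

Just before $t_n(m)$, the gaps between phases are $2\pi/n-r_j(m)+O(\sigma)$. Hence $V_m=\max_j(-r_j(m))+O(\sigma)$. Take any sequence with $\sigma\to0$ and $Mh\to\infty$, and average the laws of $r(m)/\varepsilon$ over $m<M$. These averages are tight, and running the chain for $\lfloor t/h\rfloor$ further steps changes them by $o(1)$ in total variation.

By the diffusion approximation, every limit point is invariant for the process $e$ of (1). That process has nondegenerate noise on the hyperplane $\sum_je_j=0$, so $\mu_0$ is its only invariant probability measure. Proposition 1 supplies uniform integrability, and the last limit follows. ∎

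### B. Dependence on the network size

From now on constants depend only on $p$. The first result says that the maximum of three solutions is almost a supersolution. For $c\in\mathbb R$ and an integer $w\ge1$, consider the *strip*

$$
\{(j,t):\ 0\le t\le T,\ |j-\lfloor ct\rfloor|\le w\}.
$$

Its *bottom* is the part with $t=0$, its *sides* are $j=\lfloor ct\rfloor\pm w$, and its *axis* is $j=\lfloor ct\rfloor$. Put $R=n^{1/10}/(p-1)$.

**Lemma 3.** *Let $y,y^1,y^2,y^3$ solve (1) with noises whose increments agree in a strip. Suppose that $e_j^l\le n^{1/10}$ there for $l=1,2,3$. If $y\le\max_ly^l$ on the bottom and the sides, then $y\le\max_ly^l+R\log3$ in the strip.*

*Proof.* Put $z_j=R\log\sum_l\exp(y_j^l/R)$ and $\pi_l=\exp((y_j^l-z_j)/R)$. Then $\sum_l\pi_l=1$, and in the strip

$$
dz_j=\sum_l\pi_lf(e_j^l)\,dt+dW_j,\qquad z_{j-1}-z_j=R\log\sum_l\pi_l\exp(e_j^l/R).
$$

The function $s\mapsto f(R\log s)=R^p(\log s)_+^p$ is convex on $(0,\exp(p-1)]$. By Jensen's inequality, the drift of $z_j$ is at least $f(z_{j-1}-z_j)$. Hence $d=y-z$ satisfies $\dot d_j\le k_j(t)(d_{j-1}-d_j)$, with $k_j\ge0$ bounded.

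Each site $j$ lies strictly between the sides during a single time interval, possibly empty, and $d_j\le0$ at the start of that interval. During it, site $j-1$ belongs to the strip. Induction on $j$ from the left gives $d\le0$ in the strip. Finally, $z\le\max_ly^l+R\log3$. ∎

The next estimate is the main step.

**Proposition 2.** *There is $\beta_0\in(0,1)$ such that, for all large $n$, all $|\rho|\le1/2$ and all $t\le\beta_0n^{3/2}$,*

$$
\big\|\max_j|X(j,t)|\big\|_2\le C\sqrt n .
$$

*Proof.* Write $Z\preceq(\alpha,\beta)$ if

$$
\big\|(|Z|/\sqrt n-\alpha)_+\big\|_2\le\beta .
$$

For a sum of variables, both parameters add. For a maximum, one takes the largest $\alpha$ and adds the $\beta$'s.

Fix a small $\eta_0>0$. The constants in the induction below do not depend on it. Define

$$
\eta_{i+1}=\eta_i^{21/20},\qquad T_i=\eta_i^{20}n^{3/2},\qquad \delta_i=\eta_i^{-4}n^{-1/2},\qquad \rho_i=\tfrac12+\sum_{l<i}\delta_l .
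$$

Let $I$ be the first index with $\eta_I\le n^{-1/15}$. For large $n$ we have $\eta_I\ge n^{-7/100}$ and $I=O(\log\log n)$. Hence $\delta_I\le1$ and $\rho_I\le1$.

For a tilt $\rho$ and a speed $c$, put

$$
\Omega(T)=\sup\{|X(j,t)|:\ t\le T,\ |j-ct|\le1\}.
$$

We prove the following statement by downward induction on $i\le I$:

$$
\Omega(T_i)\preceq(\eta_i,\eta_i^{60})\quad\text{whenever }|\rho|\le\rho_i\text{ and }|c-\theta'(\rho)|\le\delta_i. \tag{9}
$$

The case $i=0$, together with Lemma 2(b) at time $t$, gives the proposition with $\beta_0=\eta_0^{20}$.

At level $i$ write $\eta=\eta_i$. Call $Z$ *negligible* if $\|Z\|_k\le C_k\eta^{3/2}\sqrt n$ for all $k$. Since $(s-\alpha)_+\le s^k/\alpha^{k-1}$ for $s\ge0$, a negligible variable satisfies

$$
Z\preceq(\eta/4,\,C\eta^{62}). \tag{10}
$$

We have $\eta^{3/2}\sqrt n\ge n^{1/3}$, so $R$ and $\Gamma+1$ are negligible.

*Base case.* Here $T_I\le n^{1/6}$ and $|c|\le C$. Thus

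$$
\Omega(T_I)\le\sup_{t\le T_I}|X(0,t)|+\sum_{|j|\le CT_I+1}\ \sup_{t\le T_I}|e_j(t)-\rho| .
$$

Splitting time into unit intervals gives $\|\Omega(T_I)\|_k\le C_k(1+T_I)^2\le C_kn^{1/3}$. So $\Omega(T_I)$ is negligible, and (10) gives (9).

For the induction step, assume (9) at level $i+1$. Fix $\rho,c$ as in (9) at level $i$, and put

$$
T=T_i,\qquad\delta=\delta_i,\qquad w=\lceil\eta^3n\rceil,\qquad N=\lceil1/\eta\rceil .
$$

By Lemma 2(b), at any fixed time the oscillation of $X$ over $O(w)$ consecutive sites is negligible.

*Step 1: a crude bound.* For small $\eta_0$ we have $C\delta_i\le\delta_{i+1}$. The induction hypothesis therefore applies with speed $c$ to each of the tilts $\rho$ and $\rho\pm\delta$.

Divide $[0,T]$ into $N$ equal blocks, each of length at most $T_{i+1}=\eta T$. Fix an integer $l$ with $|l|\le4w$. Within a block, the increments of $t\mapsto X(\lfloor ct\rfloor+l,t)$ from the start of the block are bounded by a copy of $\Omega(T_{i+1})$. Also $X(l,0)$ is negligible, $N\eta_{i+1}\le2\eta^{1/20}$, and $\eta_{i+1}^{60}=\eta^{63}$. For each of the three tilts we get

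$$
\sup_{t\le T}|X(\lfloor ct\rfloor+l,t)|\preceq(\tfrac12,\,C\eta^{62}). \tag{11}
$$

In particular, this supremum exceeds $\sqrt n$ with probability at most $C\eta^{124}$.

*Step 2: localization.* Let $y,y'$ be stationary solutions of tilt $\rho$ whose noises have the same increments in the strip with parameters $c,w,T$. We claim that, outside an event of probability at most $C\eta^{124}$, the difference $|y-y'|$ on the axis is bounded by a negligible variable.

Let $y^\pm$ be stationary solutions of tilts $\rho\pm\delta$ driven by the noise of $y$. By (11) and Lemma 2(c), we may discard an event of the stated probability and assume two things. First, the centered fields of $y$ and $y^\pm$ are bounded by $\sqrt n$ on the sides and the axis. Second, $\Gamma\le n^{1/10}$ for all four solutions.

We have $\delta w\ge\sqrt n/\eta$ and $T\delta^2+T/n\le2\eta^{12}\sqrt n$. Since $|c-\theta'(\rho)|\le\delta$, (3) gives

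$$
\max(y^+,y^-)-y\ge4\sqrt n\ \text{ on the sides},\qquad \max(y^+,y^-)-y\le3\sqrt n\ \text{ on the axis}.
$$

The variable $\Delta=\max_{|j|\le w}|y_j(0)-y_j'(0)|$ is negligible. Apply Lemma 3 to $y$ and the three solutions

$$
y'+\Delta,\qquad y^+-4\sqrt n,\qquad y^--4\sqrt n .
$$

On the axis, the last two lie more than $R\log3$ below $y$. Hence $y\le y'+\Delta+R\log3$ there. Exchanging $y$ and $y'$ proves the claim.

*Step 3: two independent strips.* The strip and its translate by $3w$ sites are disjoint modulo $n$. Take independent noises $W'$ and $W''$. Let $W$ have the increments of $W'$ in the first strip, taken modulo $n$, and those of $W''$ elsewhere. Then $W$ is again a noise.

Let $y,y',y''$ be stationary solutions of tilt $\rho$ driven by $W,W',W''$, with independent initial data. Fix $t\le T$ and put

$$
Z=X(\lfloor ct\rfloor,t),\qquad \tilde Z=X(\lfloor ct\rfloor+3w,t)-X(3w,0).
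$$

Define $Z'$ from $y'$ and $\tilde Z''$ from $y''$ in the same way.

The difference $Z-\tilde Z$ is negligible. Step 2 controls $Z-Z'$ and, by translation, $\tilde Z-\tilde Z''$. Thus $|Z'-\tilde Z''|$ is bounded by a negligible variable outside an event $E$ with $\|\mathbf 1_E\|_2\le C\eta^{62}$. On $E$ we use $|Z'|+|\tilde Z''|\preceq(1,C\eta^{62})$, which follows from (11). With (10), this gives

$$
Z'-\tilde Z''\preceq(\eta/4,\,C\eta^{62}).
$$

Now $\tilde Z''$ has mean zero and is independent of $Z'$, and $s\mapsto(|s|-\eta/4)_+^2$ is convex. Jensen's inequality conditional on $Z'$ removes $\tilde Z''$. Therefore

$$
X(\lfloor ct\rfloor,t)\preceq(\eta/4,\,C\eta^{62})\qquad\text{for each }t\le T. \tag{12}
$$

*Step 4: the supremum.* Apply (12) at the starting times of the $N$ blocks, and the induction hypothesis within each block. Moving from $\lfloor ct\rfloor$ to a neighboring site changes $X$ by at most $\Gamma+1$. Hence

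$$
\Omega(T)\preceq\big(\eta/4+\eta_{i+1}+\eta/4,\ CN\eta^{62}\big).
$$

For small $\eta_0$ this implies (9). ∎

The lower bound rests on the fact that a high stretch of the initial profile lifts the whole ring within a time of order $n^{3/2}$.

**Proposition 3.** *There are $\beta,c_0>0$ such that, for all large $n$ and $T=\beta n^{3/2}$, the stationary solution of tilt $0$ satisfies*

$$
\mathbb P\big(\min y(T)-\bar y(0)-v_nT\ge\sqrt n\big)\ge c_0 .
$$

*Proof.* By Proposition 2, we can fix $K\ge1$ such that $\mathbb P(\max_j|X(j,t)|>K\sqrt n)\le1/400$ for all tilts and times covered there. Put $\delta=32K/\sqrt n$. Choose $\beta\le\beta_0$ so small that the error term in (3) at $t=T$ is at most $K\sqrt n$.

Since $\theta''(0)>0$, for large $n$ there are tilts $\varrho_0,\dots,\varrho_{15}$ in $[0,C/\sqrt n]$ with

$$
\theta'(\varrho_l)T=\theta'(0)T+ln/16 .
$$

For each $l$, take stationary solutions of tilts $\varrho_l$ and $\varrho_l\pm\delta$. Drive them by the noise of $y$, with initial data independent of $y(0)$. Let $E$ be the event that all 48 of them have $\Gamma\le n^{1/10}$ and have centered fields bounded by $K\sqrt n$ at times $0$ and $T$. Then $\mathbb P(E)\ge1/2$, and $E$ is independent of $y(0)$.

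Work on $E$, and suppose also that $\Gamma\le n^{1/10}$ for $y$. Put $m=\min_{|j|\le n/4}y_j(0)$. Fix $l$, and call its three solutions $z$ and $z^\pm$. At time $0$,

$$
z_j\le y_j-m+C\sqrt n\ \text{ for }|j|\le n/4,\qquad z_j\le\max(z_j^+,z_j^-)-5K\sqrt n\ \text{ for }|j|\ge n/4 .
$$

Because the tilts differ, the second inequality holds throughout $[0,T]$ once $|j|$ is large enough. So Lemma 3, which is pathwise, applies with $c=0$ and $w$ large.

At time $T$, consider the sites with $|j-\theta'(\varrho_l)T|\le n/32$. There (3) gives $z_j^\pm-z_j\le4K\sqrt n$. The two tilted barriers therefore lie more than $R\log3$ below $z$, and Lemma 3 yields

$$
z_j(T)\le y_j(T)-m+C\sqrt n .
$$

At the same sites, Lemma 2(a) gives

$$
z_j(T)\ge v_nT-\varrho_l\,(j-\theta'(0)T)-C\sqrt n\ge v_nT-C\sqrt n .
$$

As $l$ varies, these sites cover a full period. Thus $\min y(T)\ge m+v_nT-K_1\sqrt n$ for a constant $K_1$.

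By the bridge limit in Lemma 2, the event $m-\bar y(0)>(K_1+1)\sqrt n$ has probability bounded away from $0$ for large $n$. It is independent of $E$. The condition on $\Gamma$ for $y$ fails with probability $o(1)$, and the claim follows. ∎

We can now answer the last part of Problem 1.

**Theorem 2.** *For each $p>1$ there is $C$ such that, for every $n\ge2$ and every $Q$ satisfying Assumptions 1 and 2 with exponent $p$,*

$$
\frac1{C\sqrt n}\ \le\ \lim_{\sigma\to0}\frac{D(\sigma)}{\sigma^2}\ \le\ \frac C{\sqrt n}.
$$

*Proof.* By Theorem 1 the limit is $D_n$. Let $y$ be the stationary solution of tilt $0$. Then $\bar y$ is the sum of $\bar W$ and a functional of $e$. The process $e$ depends on the noise only through $\nabla W$, which is independent of $\bar W$. Hence $1/n\le D_n<\infty$, and it suffices to treat large $n$.

*Upper bound.* Take $T=\beta_0n^{3/2}$. By (4) and Proposition 2, $\sqrt{D_nT}\le C\sqrt n$.

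*Lower bound.* Take $T$ from Proposition 3, and put $\chi_k(z)=\mathbb E\,\overline{S_{kT}z}$. This function is monotone, convex, invariant under cyclic shifts, and commutes with adding constants. Averaging over cyclic shifts and using monotonicity, we get

$$
\bar z\le\chi_k(z)-\chi_k(0)\le\max z .
$$

Fix $N$. The sequence $\chi_{N-l}(y(lT))$, $0\le l\le N$, is a martingale that ends at $\bar y(NT)$. With $k=N-l-1$ and $\alpha_k=\chi_{k+1}(0)-\chi_k(0)$, its increment from $l$ to $l+1$ is at least

$$
\bar y((l+1)T)-\max y(lT)-\alpha_k .
$$

Put $B=\bar y(T)-\max y(0)$. Orthogonality of the increments, stationarity and Jensen's inequality give

$$
\operatorname{Var}\bar y(NT)\ge\sum_{k<N}\mathbb E(B-\alpha_k)_+^2\ge N\,\mathbb E\big(B-\chi_N(0)/N\big)_+^2 .
$$

Since $\chi_N(0)/N\to v_nT$, we obtain $D_nT\ge\mathbb E(B-v_nT)_+^2$.

By the time reversal (2), $B$ has the law of $\min y(T)-\bar y(0)$. Proposition 3 now gives $D_nT\ge c_0n$, that is, $D_n\ge c_0/(\beta\sqrt n)$. ∎

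**Remark 2.** Near $\mathcal A$, the all-to-all network acts as a directed ring in which an oscillator can be delayed but never advanced. A late group therefore imposes its lateness on the others instead of being averaged with them. In the units of (1), the schedule moves by a random amount of order $\sqrt n$ in a time of order $n^{3/2}$, and $n/n^{3/2}=n^{-1/2}$.

**Remark 3.** The limit $\sigma\to0$ is taken at fixed $n$. We do not estimate how small $\sigma$ must be in terms of $n$.

## IV. Example

The function

$$
Q(z)=-\frac{n}{8\pi}\,(z-z_*)_+^2
$$

satisfies both assumptions, with $p=2$ and $\kappa=n/8\pi$. By Theorem 1, the mean period exceeds $2\pi$ by $(v_n+o(1))\kappa^{1/3}\sigma^{4/3}$, and the long-run mean of $V$ is of order $\sigma^{2/3}$. By Lemma 2(a), $v_n\to\theta(0)>0$, so this coefficient does not average out in large networks.

For $n=2$ the constants are explicit. The single increment $e=e_1$ solves $de=-e|e|\,dt+\sqrt2\,dB$, where $B$ is a standard Brownian motion. Its invariant density is $g(s)\propto\exp(-|s|^3/3)$. Hence

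$$
v_2=g(0)=\frac{3^{2/3}}{2\,\Gamma(1/3)}\approx0.388,
$$

where $\Gamma$ here denotes Euler's function. The drift of $\bar y$ is $e^2/2$, and solving the one-dimensional Poisson equation gives

$$
D_2=\frac12+4\int_0^\infty\left(\frac12-\frac{v_2}{g(s)}\int_s^\infty g\right)^2g(s)\,ds>\frac12 .
$$

So two oscillators already do worse than averaging. Theorem 2 shows that the loss factor $nD_n$ grows like $\sqrt n$.

## V. Conclusion

We determined the long-run timing error of the splay state design of [1] under weak independent jitter, for response functions that leave the dead zone like a power $p>1$. The phase diffusion constant is of order $\sigma^2/\sqrt n$, and its leading term does not depend on the coupling gain.

Two questions remain open. One is whether $\sqrt n\,D_n$ converges. The other is the case of a corner at the edge of the dead zone, where neither the diffusion limit nor the convexity used in Lemma 3 is available.
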